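\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\gtwo}{\gamma_2}
\newcommand{\Wd}{\mathsf W}
\newcommand{\Rnd}{\mathcal R}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mx}[1]{\lVert #1\rVert_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Memory Costs of Arbitrary Bounded Linear Workloads\\
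in Turnstile Streams, up to One Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a real matrix with $n$ columns and entries in $[-1,1]$, and let a
vector $x\geq0$ be built by polynomially many insertions and deletions. For
every such $M$ and every $1/n\leq\alpha\leq1$, we determine up to a factor
$O(\log n)$ the memory needed to estimate a requested coordinate of $Mx$ within
$\alpha\norm{x}_1$ with probability $2/3$. Let $\kappa$ be the least $k$ for
which $M=B+F+D$ with $\rank B\leq k$ and
$\gtwo(F)/k+\mx{D}/\sqrt k\leq\alpha$. Every one-pass algorithm needs
$\Omega(\kappa)$ words of $\log_2n$ bits, and $O(\kappa\log n)$ words suffice.
Both ends of this range are attained. The lower bound extracts a matrix
decomposition from an arbitrary algorithm. For halfspace counting on the grid
$[m]^d$, with $d\geq2$ fixed, we obtain
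$\kappa\asymp\min\{\alpha^{-2},m^{(d-1)/2}/\alpha,m^d\}$. For $\alpha$ between
$m^{-1/10}$ and a small constant, the space of that problem is
$\Theta(\alpha^{-2}\log^2m)$ bits. Sampling is therefore optimal in this range,
although $\alpha^{-2d/(d+1)}\operatorname{polylog}m$ bits suffice without
deletions. The model does not charge for random bits, for a read-only
description of the workload, or for time.
\end{abstract}

\section{Introduction}

A linear workload is a matrix $M\in\R^{Q\times n}$ whose rows are queries on a
frequency vector $x$. In private counting, a standard way to answer it is to
factor $M=LR$, measure $Rx$ with noise, and reconstruct with
$L$~\cite{li}. Laplace noise leads to the cost
\[
 c_2(M)=\inf_{M=LR}\norm{L}_{2\to\infty}\norm{R}_{1\to1}.
\]
Bhowmik and Hasan~\cite{bh} proved $c_2(T_n)=\Theta(\log^{3/2}n)$ for the
prefix-sum matrix $T_n$, by measuring how well $T_n$ is approximated at every
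rank. Their theorem finds the order of the best factorization. Whether any other
method does better is a separate question, which Harrison and Leeman~\cite{hl}
have since answered for private prefix sums.

The same two questions arise when the scarce resource is memory. Sketches that
support deletions commonly factor the workload and run a frequency sketch on
$Rx$, with hash collisions in the role of noise~\cite{cm,wlyc,bkmns}. We answer
the second question in this setting for all bounded workloads at once, up to one
logarithm.

Fix a constant $\sigma\geq4$. A stream consists of at most $n^\sigma$ unit
insertions and deletions, and $x\geq0$ at all times. After one pass, the
algorithm receives a row $q$ and must return $(Mx)_q\pm\alpha\norm{x}_1$ with
probability at least $2/3$. Let $\Wd(M,\alpha)$ be the least positive number of
words of $\log_2n$ bits with which this can be done. Random bits and read-only
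access to $M$ are free. With
$\gtwo(F)=\min_{F=LR}\norm{L}_{2\to\infty}\norm{R}_{1\to2}$, define
\begin{align}
 \Phi_k(M)&=\min_{\substack{M=B+F+D\\ \rank B\leq k}}
 \left\{\frac{\gtwo(F)}{k}+\frac{\mx{D}}{\sqrt k}\right\},
 \label{eq:phi}\\
 \kappa(M,\alpha)&=\min\{k\geq1:\Phi_k(M)\leq\alpha\}.
 \label{eq:kappa}
\end{align}

\subsection{Results}

In all bounds on $\Wd$, the universe size $n$ exceeds a constant depending only
on $\sigma$ (and on $d$ in Theorem~\ref{thm:half}).

\begin{theorem}[Memory cost of an arbitrary bounded workload]\label{thm:main}
There are an absolute constant $c>0$ and a constant $C=C(\sigma)$ such that, for
every real $M$ with $n$ columns and $\mx{M}\leq1$, and every
$1/n\leq\alpha\leq1$,
\begin{equation}
 c\,\kappa(M,\alpha)\leq\Wd(M,\alpha)\leq C\,\kappa(M,\alpha)\log n.
 \label{eq:main}
\end{equation}
\end{theorem}

The number of rows is unrestricted. The identity matrix attains the left side
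(Remark~\ref{rem:identity}), and halfplanes attain the right side
(Theorem~\ref{thm:half}).

At the price of another logarithm, the answer depends only on the approximate
rank $\rank_\eta(M)=\min\{\rank B:\mx{M-B}\leq\eta\}$.

\begin{corollary}[Approximate-rank formula]\label{cor:rank}
Under the hypotheses of Theorem~\ref{thm:main}, let $M$ have $Q$ rows and put
\[
 \varrho=\min_{\eta\geq0}\left\{\rank_\eta(M)+\frac{\eta^2}{\alpha^2}\right\}.
\]
Then $c\varrho/\log(Qn)\leq\Wd(M,\alpha)\leq C(1+\varrho)\log n$.
\end{corollary}

Sampling gives $\kappa\leq\lceil\alpha^{-2}\rceil$ for every bounded workload.
For set systems, the possibility of improving the exponent $2$ is decided by
$\widetilde\gamma_2(M)=\min\{\gtwo(F):\mx{M-F}\leq1/3\}$.

\begin{corollary}[When sampling can be beaten]\label{cor:boolean}
Let $M$ have entries in $\{0,1\}$ and let $1/n\leq\alpha\leq1$. Then
\[
 \Wd(M,\alpha)\geq c\min\{\alpha^{-2},\widetilde\gamma_2(M)^2\}.
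\]
Conversely, for each $\Gamma$ there is $c_\Gamma>0$ such that
$\widetilde\gamma_2(M)\leq\Gamma$ implies
$\Wd(M,\alpha)=O_{\Gamma,\sigma}(\alpha^{-2+c_\Gamma}\log n)$.
\end{corollary}

Let $H_{m,d}$ be the incidence matrix between halfspaces and the $n=m^d$ points
of $[m]^d$.

\begin{theorem}[Halfspace counting with deletions]\label{thm:half}
Fix $d\geq2$. For all $m\geq1$ and $0<\alpha\leq1$,
\begin{equation}
 \kappa(H_{m,d},\alpha)
 =\Theta_d\!\left(\min\left\{\frac1{\alpha^2},\,
 \frac{m^{(d-1)/2}}{\alpha},\,m^d\right\}\right).
 \label{eq:half-kappa}
\end{equation}
Moreover, there is an absolute $\alpha_0>0$ such that, for
$m^{-1/10}\leq\alpha\leq\alpha_0$,
\begin{equation}
 \Wd(H_{m,d},\alpha)=\Theta_{d,\sigma}(\alpha^{-2}\log m).
 \label{eq:half-exact}
\end{equation}
\end{theorem}

Without deletions, $\alpha^{-2d/(d+1)}\operatorname{polylog}m$ words
suffice~\cite{matousek,stz,mergeable}. In the plane, deletions thus raise the
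exponent of $1/\alpha$ from at most $4/3$ to $2$.

\subsection{The baseline that \texorpdfstring{\eqref{eq:main}}{the main bound}
improves on}

Each summand in \eqref{eq:phi} corresponds to an algorithm. A matrix of rank $k$
is handled by $O(k)$ linear counters. A matrix with small entries is handled by
sampling from $x$, which is possible under deletions~\cite{fis,jw}. A matrix of
small $\gtwo$ norm reduces to these two cases by random projection. The upper
bound in \eqref{eq:main} combines these familiar devices.

The main contribution is the lower bound, which says that no further device
saves more than a logarithmic factor on any workload. The earlier lower bounds
known to us treat particular problems, such as heavy hitters~\cite{jst} and
quantiles~\cite{bkmns}, through instances designed for each problem.

\subsection{Proof architecture}

The lower bound has four steps.

First, we insert a large random vector and delete all of it except a sparse
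random \emph{background}. The background is grown greedily. An item is added
whenever the memory would reveal much about its presence. Each addition raises
an entropy that cannot exceed the memory size, so the process stops. At that
point one further item is partly hidden \emph{wherever it is placed}
(Appendix~\ref{app:sat}).

Second, we plant $k$ further items at positions correlated with the query. Their
distribution comes from a dual certificate for the last two terms of
\eqref{eq:phi}. Correlating the algorithm's error with the hidden bits shows
that $M$ equals $F+D$ plus a combination of the background columns.

Third, that combination has rank $O(k)$, up to a term of small $\gtwo$ norm
(Appendix~\ref{app:plant}).

Fourth, the preceding steps need a second-moment guarantee, and the algorithm
only succeeds with constant probability. If $\kappa$ drops substantially when
the accuracy is relaxed, a cheap coarse sketch controls the failures. If it does
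not, $M$ has a large well-conditioned submatrix, which gives the lower bound
directly (Appendix~\ref{app:lower}).

Appendix~\ref{app:upper} proves the upper bound and the corollaries.
Appendix~\ref{app:half} treats halfspaces.

\subsection{Why this criterion and this model}

Additive error $\alpha\norm{x}_1$ is the usual guarantee for frequency
estimation, rank queries and approximate range counting. Nonnegative vectors,
polynomial stream length and free randomness all make the algorithm's task
easier. The lower bounds therefore persist when these allowances are withdrawn,
and when a privacy requirement is added.

\subsection{Claim boundary}

The results concern one pass and one query chosen independently of the
algorithm's randomness. The upper bound assumes that a decomposition of $M$ is
available, and we give no efficient method for finding one. For a general
workload the factor $\log n$ in \eqref{eq:main} remains undetermined. We prove
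no new bound on the error of private mechanisms.

\section{Related work and positioning}

\paragraph{Factorizations in differential privacy.}
Arkhipov and Kalinin~\cite{ak} proved the order $\log^{3/2}n$ for binary
factorizations of $T_n$. Bhowmik and Hasan~\cite{bh} extended it to real factors
using approximation numbers in the nuclear norm. The quantity $\Phi_k$ is also a
distance to the matrices of rank at most $k$, taken in a different norm. Tight
bounds for unrestricted private continual counting appear in~\cite{hl,bdl}. The
closest analogue of Theorem~\ref{thm:main} is due to Edmonds, Nikolov and
Ullman~\cite{enu}. They relate factorization norms to the optimal private error
of arbitrary workloads, in the local model and for large datasets in the
central model.

\paragraph{Turnstile sketches.}
Dyadic factorizations underlie the quantile sketches of Cormode and
Muthukrishnan~\cite{cm} and of Wang, Luo, Yi and Cormode~\cite{wlyc}. The
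closest streaming work is that of Bulanek, Kumar, Meka, Nelson and
Sarl\'os~\cite{bkmns}. They develop matrix factorization as a method for
turnstile streams, and they prove a lower bound for quantiles with deletions.
Li, Nguyen and Woodruff~\cite{lnw} simulate turnstile algorithms by linear
sketches, assuming correctness on very long streams; see~\cite{kp} for the
limits of such simulations. A simulation of that kind identifies the form of a
good algorithm but does not express its size in terms of the workload.

\paragraph{Approximate rank.}
The norm $\widetilde\gamma_2$ and the approximate rank are standard measures in
communication complexity~\cite{linial,alsv}. Lee and Shraibman~\cite{ls} compare
them by random projection and polynomial error reduction. We use both devices to
deduce the corollaries.

\paragraph{Halfspaces.}
Insertion-only summaries~\cite{stz,mergeable} rest on the discrepancy bound of
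Matou\v{s}ek~\cite{matousek}. With deletions, Frahling, Indyk and
Sohler~\cite{fis} maintain a random sample. That halfspace matrices have large
factorization norms is implicit in discrepancy lower
bounds~\cite{alexander,cms}, and related facts have been used in
privacy~\cite{mn} and communication complexity~\cite{achs}. Our test kernel
follows the vanishing-moment method of~\cite{cms}. The consequence for memory is
what Theorem~\ref{thm:half} adds.

\section{Preliminaries}

Logarithms and entropies are natural unless a base is shown. For a random
variable, $\norm{\cdot}_{L^p}$ is its $L^p$ norm.

\subsection{Norms and factorization costs}

We write $\norm{A}_{2\to\infty}$ and $\norm{A}_{1\to2}$ for the largest
Euclidean norm of a row and of a column. The largest absolute entry is $\mx A$,
and $\norm{A}_1$ is the sum of the absolute entries. The singular values are
$s_1(A)\geq s_2(A)\geq\cdots$. The operator, Frobenius and trace norms are
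$\norm A$, $\norm A_{\mathrm F}$ and $\norm A_{\mathrm{tr}}$.

The following facts about $\gtwo$ are standard~\cite{lss}. It is a norm, it
dominates $\mx\cdot$, and it is submultiplicative under entrywise products. The
inner space of a factorization may be any Hilbert space, and dimension $n$
suffices. Finally,
\begin{equation}
 \gtwo(A)=\max_{\pi,\mu}\norm{\diag(\pi)^{1/2}A\diag(\mu)^{1/2}}_{\mathrm{tr}}
 \label{eq:trace}
\end{equation}
over probability vectors $\pi,\mu$. The dual norm is denoted $\gtwo^*$.

When $\mx M\leq1$, definition \eqref{eq:phi} gives
\begin{equation}
 \Phi_k\leq k^{-1/2},\qquad \Phi_n=0,\qquad
 \Phi_j\leq\sqrt{k/j}\,\Phi_k\quad(j\geq k).
 \label{eq:scaling}
\end{equation}
In particular $\kappa\leq n$.

\subsection{Streaming algorithms}

\begin{definition}[Algorithm and accuracy]
An algorithm with $S$ bits has at most $2^S$ states. Its transitions and answers
may depend on $M$, on $\alpha$, and on a read-only random string $\Rnd$. It is
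\emph{$(\alpha,\delta)$-accurate} if, for each fixed admissible stream and each
row $q$, its answer differs from $(Mx)_q$ by more than $\alpha\norm x_1$ with
probability at most $\delta$.
\end{definition}

Taking the median of independent copies reduces the failure probability from
$1/3$ to $\delta$ and multiplies the memory by $O(\log(1/\delta))$.

\subsection{Quoted results}

\begin{theorem}[Jayaram and Woodruff~\cite{jw}]\label{thm:jw}
For every fixed $c$, there is an algorithm that uses a free random string and
$O(\log^2n)$ bits on streams of polynomial length, and behaves as follows when
$x\neq0$. It reports failure with probability at most $1/2$. Conditioned on not
failing, it returns each $a$ with probability $|x_a|/\norm x_1\pm O(n^{-c})$.
\end{theorem}

\begin{theorem}[Restricted invertibility~\cite{ss}]\label{thm:ri}
Let $P$ be an orthogonal projection of rank $\ell$ on $\R^j$. There is a set of
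$\lfloor\ell/4\rfloor$ coordinates such that
$\norm{Pz}_2^2\geq\frac{\ell}{4j}\norm z_2^2$ for all $z$ supported on it.
\end{theorem}

For polynomials $f$ in independent uniform signs we use
$\norm f_{L^4}\leq3^{1/4}\norm f_{L^2}$ when $f$ is a linear form, and
$\norm f_{L^4}\leq3\norm f_{L^2}$ when $f$ has degree two~\cite{odonnell}.

\subsection{Row selection, counters and clipping}

\begin{lemma}[Row selection]\label{lem:design}
If $\rank B\leq r$, there is a matrix $B'$ made of $2r$ rows of $B$, with
repetition allowed, such that $B=LB'$ and $\norm L_{2\to\infty}\leq1$.
\end{lemma}

\begin{proof}
Assume $B\neq0$ and work in its row space. Choose rows $v_1,\dots,v_{2r}$
maximizing $\det\Sigma$, where $\Sigma=\sum_iv_iv_i^{\mathsf T}$. The shortest
coefficient vector that represents a row $v$ has squared norm
$\lambda=v^{\mathsf T}\Sigma^{-1}v$. Adding $v$ multiplies the determinant by
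$1+\lambda$. The leverage scores of the resulting $2r+1$ vectors sum to at most
$r$, so one of them can be removed while keeping at least half the determinant.
Maximality gives $1+\lambda\leq2$.
\end{proof}

\begin{lemma}[Linear counters]\label{lem:counters}
Let $\mx M\leq1$ and $1\leq r\leq n^2$. There is a random matrix $\widetilde B$
with entries $O(n^2)$ such that $\widetilde Bx$ is determined exactly by $4r$
counters of $O(\sigma)$ words each, and
\[
 \norm{M_{qa}-\widetilde B_{qa}}_{L^4}\leq5\sqrt r\,\Phi_r(M)+n^{-2}
 \qquad\text{for all }q,a.
\]
\end{lemma}

\begin{proof}
Take an optimal decomposition in \eqref{eq:phi}. By \eqref{eq:scaling},
$\gtwo(F)\leq n$ and $\mx D\leq1$. Factor $F=LR$ optimally with inner dimension
$n$. Let $\Omega$ be uniform in $\{\pm r^{-1/2}\}^{r\times n}$, and put
$B_1=B+L\Omega^{\mathsf T}\Omega R$. This matrix has rank at most $2r$ and
entries $O(n^2)$.

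Each entry of $L\Omega^{\mathsf T}\Omega R-F$ is a centered quadratic polynomial
in the signs, with variance at most $2\gtwo(F)^2/r$. Hence each entry of $M-B_1$
has $L^4$ norm at most
$\mx D+3\sqrt2\,\gtwo(F)/\sqrt r\leq5\sqrt r\,\Phi_r(M)$.

Write $B_1=L'B_2$ by Lemma~\ref{lem:design}, where $B_2$ has $4r$ rows. Round
$B_2$ to the nearest multiples of $n^{-3}$, obtaining $B_3$, and set
$\widetilde B=L'B_3$. Then
$\mx{\widetilde B-B_1}\leq\sqrt{4r}\,n^{-3}/2\leq n^{-2}$. The counters hold the
integer vector $n^3B_3x$, whose entries are $O(n^{\sigma+5})$.
\end{proof}

\begin{lemma}[Clipping]\label{lem:clip}
Suppose $\norm{\theta-\theta_0}_{L^4}\leq\lambda$ and
$\Pr[|\theta-\theta_1|>\tau_0]\leq\delta$. Then some function $\hat\theta$ of
$(\theta_0,\theta_1)$ satisfies
$\norm{\theta-\hat\theta}_{L^2}\leq\tau_0+3\lambda\delta^{1/4}$.
\end{lemma}

\begin{proof}
Put $\Lambda=\lambda\delta^{-1/4}$. Let $P$ be the nearest-point map onto
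$[\theta_0-\Lambda,\theta_0+\Lambda]$, and take $\hat\theta=P\theta_1$. Then
$\E(\theta-P\theta)^2\leq\lambda^4/\Lambda^2$ and
$\norm{P\theta-P\theta_1}_{L^2}\leq\tau_0+2\Lambda\sqrt\delta$.
\end{proof}

\section{Interpretation and limitations}

\subsection{What the formula says}

One scheme is within $O(\log n)$ of optimal for every bounded workload: maintain
a random low-rank approximation of $M$ exactly, and estimate the remainder from
a sample. The approximation has to be good at every entry. A summary of a fixed
dataset can be tailored to that dataset, whereas a turnstile algorithm commits
its memory before it learns which items will survive. In the halfplane lower
bound, the planted survivors lie in a thin strip around the query line.

\subsection{Relation to the Laplace cost}

Since $\gtwo\leq c_2$, a factorization that is good for the Laplace mechanism
gives $\kappa(M,\alpha)\leq\lceil c_2(M)/\alpha\rceil$. The characterization
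uses the smaller norm $\gtwo$, together with two summands that are not
factorization costs. Proposition~\ref{prop:upper} with
$r=s\lceil\log n\rceil$ also gives
\[
 \Wd(M,\alpha)=O\bigl(\alpha^{-1}\gtwo(M)\sqrt{\log n}+\log n\bigr)
\]
under the hypotheses of Theorem~\ref{thm:main}; if this exceeds $n$, store $x$
itself. For $T_n$ the bound is $O(\alpha^{-1}\log^{3/2}n)$, which by~\cite{bh}
is the order of $c_2(T_n)/\alpha$. Theorem~\ref{thm:main} does not decide
whether this square root is needed for a given workload.

\subsection{Attribution}

The upper bound is the control-variate method of Monte Carlo
integration~\cite{novak}, combined with random projection and
Theorem~\ref{thm:jw}. Lemma~\ref{lem:design} is a standard exchange argument
from experimental design~\cite{mstx}. Geometrically increasing weights come from
augmented-indexing lower bounds~\cite{dipw,jst}. The stopping rule in
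Lemma~\ref{lem:sat} is an entropy-increment argument in the spirit
of~\cite{rt}. Lemma~\ref{lem:plant} resembles the van Trees
inequality~\cite{gl}, and it follows~\cite{enu} in turning a dual certificate
into a hard distribution. The contribution here is the use of these tools to
recover the decomposition \eqref{eq:phi} from an arbitrary algorithm. The proofs
do not use the theorem of~\cite{bh}.

\section{Conclusion}

For bounded workloads, polynomial-length streams and accuracy
$\alpha\geq1/n$, one matrix parameter determines turnstile memory within a
factor $O(\log n)$. For halfspaces in fixed dimension, it shows that deletions
change the exponent of $1/\alpha$ on fine enough grids. Two questions remain: to
locate a given workload within the logarithmic window, and to approximate
$\kappa$ efficiently.

\clearpage
\appendix

\section{Saturating the memory}\label{app:sat}

Fix an algorithm with $S$ bits and put $G=\lfloor\log_2n\rfloor$. Let $X$ have
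independent coordinates, uniform on $\{3n^2,\dots,6n^2-1\}$ and independent of
$\Rnd$. Let $Z$ be the state after inserting $X$ in a fixed order, and put
$V=(\Rnd,Z)$.

\begin{remark}[Continuing the stream]\label{rem:continue}
Let $x\geq0$ be a random integer vector, independent of $(X,\Rnd)$, with
$\norm x_1\leq3n^2$. From $(X-x,V)$ one can resume the algorithm and delete
$X-x$. The whole stream is admissible, has length at most $12n^3\leq n^4$, and
is independent of $\Rnd$. Its final vector is $x$. Thus the answers for $x$ are
functions of $(X-x,V)$, and their guarantee holds conditionally on $x$.
\end{remark}

A \emph{probe} is a random vector $u\in\mathbb Z_{\geq0}^n$ with
$\norm u_1\leq2$. Probes are always drawn independently of each other and of
$(X,\Rnd)$.

\begin{lemma}[One background hides every probe]\label{lem:sat}
Let $\mathcal P$ be a family of probe distributions. Let $1\leq k\leq n$ and
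$S\log2\leq\eta kG$. There are a power of two $w<2^G$ and a background
\[
 \beta=\sum_{t=1}^Tw_tu_t
\]
with the following properties. The $u_t$ are probes with fixed laws in
$\mathcal P$. The $w_t\leq w$ are fixed powers of two, each value used at most
$k$ times. Every further probe $u$ with law in $\mathcal P$ satisfies
\begin{equation}
 I(u;\,X-\beta-wu,\,V)\leq\eta+\tfrac18.
 \label{eq:leak}
\end{equation}
\end{lemma}

\begin{proof}
Define $\mathcal H(\beta)=H(Z\mid\Rnd,X-\beta)\in[0,S\log2]$. Since $u$ is
independent of $(X,\beta,\Rnd,Z)$, we have
$H(Z\mid\Rnd,X-\beta-wu,u)=\mathcal H(\beta)$. Therefore
\begin{equation}
 \mathcal H(\beta+wu)-\mathcal H(\beta)=I(u;Z\mid\Rnd,X-\beta-wu).
 \label{eq:increment}
\end{equation}

Start from $\beta=0$ and run through $w=1,2,\dots,2^{G-1}$. For each $w$, repeat
the following step $k$ times. If some law in $\mathcal P$ makes
\eqref{eq:increment} exceed $\eta$, add $wu$ to $\beta$; otherwise stop the
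whole procedure. Completing all $kG$ steps would raise $\mathcal H$ by more than
$S\log2$. So the procedure stops, and then \eqref{eq:increment} is at most
$\eta$ for every law in $\mathcal P$.

By the chain rule, it remains to bound $I(u;\Rnd,X-\beta-wu)$, which is at most
$I(u;X-wu)$. Reduce $X-wu$ coordinatewise modulo $3n^2$ into the range of $X$,
and call the result $X^\circ$. It is independent of $u$. The difference
$\Delta=X^\circ-(X-wu)$ takes at most $(n+1)^2$ values. It is nonzero with
probability at most $2w/(3n^2)\leq1/(3n)$. Hence
$I(u;X-wu)\leq H(\Delta)=O(n^{-1}\log n)\leq1/8$ for large $n$.
\end{proof}

Writing $v_t=w_t/w$, the background satisfies
\begin{equation}
 T\leq kG,\qquad \sum_tv_t\leq2k,\qquad\sum_tv_t^2\leq2k.
 \label{eq:weights}
\end{equation}
If $k$ more probes of weight $w$ are added, the total mass is at most
$6kw\leq3n^2$. Remark~\ref{rem:continue} therefore applies to that vector.

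\section{From hidden signs to a matrix decomposition}\label{app:plant}

\subsection{Planting along a dual certificate}

Fix $\beta$ and $w$, and let $\omega=(X,V,u_1,\dots,u_T)$. For each $a$ in a
finite index set, let $(u_{[a]},\eps_{[a]})$ be a probe together with a uniform
sign. The two may depend on each other, and the pair is independent of $\omega$.
Define
\[
 O_a=(X-\beta-wu_{[a]},V),\qquad
 \rho_a=\eps_{[a]}-\E[\eps_{[a]}\mid O_a],\qquad
 b_a=\E\rho_a^2,\qquad f_a=\E[\rho_a\mid\omega].
\]
Then $\E[\eps_{[a]}\rho_a]=b_a$ and $\E f_a^2\leq b_a\leq1$. Pinsker's
inequality gives
\begin{equation}
 b_a=1-\E\bigl(\E[\eps_{[a]}\mid O_a]\bigr)^2\geq1-2I(\eps_{[a]};O_a).
 \label{eq:pinsker}
\end{equation}

\begin{lemma}[Planting inequality]\label{lem:plant}
Let $A,Y$ be finite real matrices with columns indexed by $a$, and let
$g_q(\omega)$ be square integrable for each row $q$. Assume the following for
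every row $q$ and all $j_1,\dots,j_k$ with $Y_{qj_i}\neq0$. If $(u^i,\eps^i)$
are independent copies of $(u_{[j_i]},\eps_{[j_i]})$, then
\[
 \theta=g_q(\omega)+\sum_{i=1}^kA_{qj_i}\eps^i
\]
is estimated with $L^2$ error at most $\tau$ by some function $\hat\theta$ of
$(X-\beta-w\sum_iu^i,V)$. The function may depend on $q,j_1,\dots,j_k$. Then
\begin{equation}
 \sum_{q,a}Y_{qa}\bigl(b_aA_{qa}+\E[g_qf_a]\bigr)
 \leq\tau\left(\gtwo^*(Y)+\frac{\norm Y_1}{\sqrt k}\right).
 \label{eq:plant}
\end{equation}
\end{lemma}

\begin{proof}
Assume $y=\norm Y_1>0$. Independently of $\omega$, draw $q$ with probability
$\pi_q=\sum_a|Y_{qa}|/y$. Given $q$, draw $j_1,\dots,j_k$ independently with
probabilities proportional to $|Y_{qa}|$, and then draw the pairs
$(u^i,\eps^i)$. Let $\rho^i$ be $\rho_{j_i}$ evaluated at
$(\omega,u^i,\eps^i)$, and put $e=\theta-\hat\theta$.

Condition on $q,j_1,\dots,j_k$. The estimate $\hat\theta$ is a function of
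$(X-\beta-wu^i,V)$ and of the other probes. The other pairs are independent of
$(\omega,u^i,\eps^i)$. Hence $\E[\hat\theta\rho^i]=0$, and
$\E[\eps^{i'}\rho^i]=0$ for $i'\neq i$. It follows that
\[
 \E[e\rho^i\mid q,j_1,\dots,j_k]=b_{j_i}A_{qj_i}+\E[g_qf_{j_i}].
\]
Thus the left side of \eqref{eq:plant} equals $\E[e\,\Xi]$, where
\[
 \Xi=\frac yk\sum_{i=1}^k\sgn(Y_{qj_i})\rho^i.
\]

Now condition on $(\omega,q)$ instead. The summands of $\Xi$ are independent and
identically distributed, and
\[
 \overline\Xi=\E[\Xi\mid\omega,q]=\frac1{\pi_q}\sum_aY_{qa}f_a(\omega).
\]
So $\E(\Xi-\overline\Xi)^2\leq y^2/k$, and Cauchy--Schwarz gives
$\E[e(\Xi-\overline\Xi)]\leq\tau y/\sqrt k$.

For the remaining term put $h_q(\omega)=\E[e\mid\omega,q]$, with $h_q=0$ if
$\pi_q=0$. Then $\norm{h_q}_{L^2}\leq\tau$ for every $q$, and
\[
 \E[e\,\overline\Xi]=\sum_{q,a}Y_{qa}\E[h_qf_a].
\]
The matrix $(\E[h_qf_a])_{q,a}$ factors through $L^2$ with cost at most $\tau$.
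This sum is therefore at most $\tau\gtwo^*(Y)$.
\end{proof}

\subsection{Compressing the background term}

The term $\E[g_qf_a]$ will involve up to $kG$ columns of $M$. The next lemma
removes the factor $G$ from its rank.

\begin{lemma}[Rank reduction]\label{lem:feedback}
Let $J\in\R^{n\times T}$ have columns $v_te_{a_t}$ with $\sum_tv_t^2\leq2k$. Let
$U\in\R^{T\times n}$ satisfy $\norm U_{1\to2}\leq\sqrt2$. Suppose
\[
 M+MJU=F+D,\qquad\gtwo(F)+\sqrt k\,\mx D\leq\lambda.
\]
Then $M=B+F'+D$ with $\rank B\leq17k$ and
$\gtwo(F')+\sqrt k\,\mx D\leq5\lambda$.
\end{lemma}

\begin{proof}
The case $T=0$ is trivial. Put $N=MJ$, and write $F=LR$ with
$\norm L_{2\to\infty}=\gtwo(F)$ and $\norm R_{1\to2}\leq1$. Multiplying the
hypothesis by $J$ gives
\[
 N(I+UJ)=LRJ+DJ.
\]
We have $\norm{UJ}_{\mathrm F}^2\leq4k$ and $\norm{RJ}_{\mathrm F}^2\leq2k$.
Truncating the singular value decompositions gives $UJ=P_1+P_2$ and
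$RJ=P_3+P_4$, where
\[
 \rank P_1\leq16k,\quad\norm{P_2}\leq\tfrac12,\qquad
 \rank P_3\leq k,\quad\norm{P_4}\leq\sqrt2.
\]
Therefore $N=N_1+N_2$ with
\[
 N_1=(LP_3-NP_1)(I+P_2)^{-1},\qquad N_2=(LP_4+DJ)(I+P_2)^{-1}.
\]
Here $\rank N_1\leq17k$, and
\[
 \norm{N_2}_{2\to\infty}\leq2\bigl(\sqrt2\,\gtwo(F)+\sqrt{2k}\,\mx D\bigr)
 \leq2\sqrt2\,\lambda.
\]
Thus $\gtwo(N_2U)\leq4\lambda$. Take $B=-N_1U$ and $F'=F-N_2U$.
\end{proof}

\section{The lower bound for constant success probability}\label{app:lower}

Fix $M$ and $\alpha$ as in Theorem~\ref{thm:main}. Abbreviate
$\Wd=\Wd(M,\alpha)$ and $\kappa=\kappa(M,\alpha)$. Only streams of length at
most $n^4$ occur in this appendix, so no constant depends on $\sigma$.

\begin{proposition}[Comparison with a coarser accuracy]\label{prop:steep}
There is an absolute $C_1\geq1$ such that, for every $K\geq1$,
\[
 \kappa\leq C_1\bigl(\Wd\log(2K)+\kappa(M,K\alpha)\bigr).
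\]
\end{proposition}

\begin{proof}
Put $r=\kappa(M,K\alpha)$ and $\delta=(42K)^{-4}$. Run an
$(\alpha,\delta)$-accurate algorithm together with the counters of
Lemma~\ref{lem:counters}. Let $k$ be $16$ times the total number of words, so
that
\[
 r\leq k=O(\Wd\log(2K)+r).
\]
We prove $\kappa\leq140^2k$. Since $\kappa\leq n$, we may assume $k\leq n$.

Apply Lemma~\ref{lem:sat} to the combined algorithm, with $\eta=1/8$ and the
probes $u_{[a]}=(1+\eps_{[a]})e_a$ for $a\in[n]$. The background has the form
$\beta=w\sum_tv_t(1+\eps_t)e_{a_t}$, with fixed columns $a_t$ and independent
signs $\eps_t$. By \eqref{eq:leak} and \eqref{eq:pinsker}, $b_a\geq1/2$ for
every column $a$.

We verify the hypothesis of Lemma~\ref{lem:plant} with $A=M$ and
$g_q=\sum_tv_tM_{qa_t}\eps_t$. Fix $q,j_1,\dots,j_k$ and let
$x=\beta+w\sum_iu^i$. The number $(Mx)_q/w$ equals $\theta$ plus a known
constant, and $\norm x_1\leq6kw$. By Remark~\ref{rem:continue}, the algorithm
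supplies $\theta_1$ with
\[
 \Pr[|\theta-\theta_1|>6\alpha k]\leq\delta.
\]
The counters supply exactly the sum $\theta_0$ obtained from $\theta$ by
replacing $M$ with $\widetilde B$. Every entry of $M-\widetilde B$ has $L^4$
norm at most $5K\alpha\sqrt r+n^{-2}\leq6K\alpha\sqrt k$, and $\widetilde B$ is
independent of the signs. Condition on $\widetilde B$, apply the fourth-moment
bound for linear forms, and then use Minkowski's inequality and
\eqref{eq:weights}. This gives
\[
 \norm{\theta-\theta_0}_{L^4}\leq3^{1/4}\sqrt{3k}\cdot6K\alpha\sqrt k
 \leq14K\alpha k.
\]
By Lemma~\ref{lem:clip}, the hypothesis holds with $\tau=7\alpha k$, for every
$Y$.

Let $J$ have columns $v_te_{a_t}$ and put $U_{ta}=\E[\eps_tf_a]/b_a$. The signs
$\eps_t$ are orthonormal, so Bessel's inequality gives
$\sum_tU_{ta}^2\leq1/b_a\leq2$. Inequality \eqref{eq:plant} now reads
\[
 \bigl\langle Y,(M+MJU)\diag(b)\bigr\rangle
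 \leq2\tau\max\{\gtwo^*(Y),\norm Y_1/\sqrt k\}\qquad\text{for all }Y.
\]
The maximum on the right is the norm dual to
$A\mapsto\min_{A=F+D}\{\gtwo(F)+\sqrt k\,\mx D\}$. Hence $(M+MJU)\diag(b)$ has a
decomposition of value at most $2\tau$. Dividing the columns by $b_a\geq1/2$ at
most doubles both terms, so Lemma~\ref{lem:feedback} applies with
$\lambda=4\tau$. We obtain $M=B+F'+D$ with
\[
 \rank B\leq17k,\qquad\frac{\gtwo(F')}k+\frac{\mx D}{\sqrt k}
 \leq\frac{20\tau}k=140\alpha.
\]
This decomposition shows $\Phi_{140^2k}(M)\leq\alpha$.
\end{proof}

\begin{proposition}[The case in which relaxing the accuracy saves little]
\label{prop:flat}
Let $C_2\geq1$ and $K=1200C_2^2$. If $\kappa(M,K\alpha)>\kappa/C_2$, then
$\Wd=\Omega(\kappa/C_2)$.
\end{proposition}

\begin{proof}
Since $\Wd\geq1$, we may assume $\kappa\geq12C_2$. Put
$\ell=\lfloor\kappa/(3C_2)\rfloor$. Then $\ell\geq4$, $\kappa\leq6C_2\ell$ and
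$\Phi_{3\ell}(M)>K\alpha$.

\emph{A submatrix with large singular values.}
Write $M=B+F+D$ with $\rank B\leq\kappa$, $\gtwo(F)\leq\alpha\kappa$ and
$\mx D\leq\alpha\sqrt\kappa$. Apply Lemma~\ref{lem:design} to the rows of $B$,
and then to the columns of the result. This gives $B=LB_0R$ with
$\norm L_{2\to\infty},\norm R_{1\to2}\leq1$, where $B_0$ is a
$2\kappa\times2\kappa$ submatrix with repetitions allowed. Let $M_0,F_0,D_0$ be
the corresponding submatrices. Truncating $B_0$ to rank $3\ell$ shows
\[
 K\alpha<\Phi_{3\ell}(M)
 \leq\frac{s_{3\ell+1}(B_0)+\alpha\kappa}{3\ell}
 +\alpha\sqrt{\frac\kappa{3\ell}},
\]
so $s_{3\ell+1}(B_0)\geq3(K-4C_2)\ell\alpha$. The bounds
$\norm{F_0}_{\mathrm{tr}}\leq2\alpha\kappa^2$ and
$\norm{D_0}_{\mathrm F}\leq2\alpha\kappa^{3/2}$ give
\[
 s_{\ell+1}(F_0)\leq72C_2^2\ell\alpha,\qquad
 s_{\ell+1}(D_0)\leq30C_2^2\ell\alpha.
\]
By Weyl's inequality,
$s_{\ell+1}(M_0)\geq(3K-114C_2^2)\ell\alpha\geq K\ell\alpha$.

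\emph{Realizing sign patterns.}
Apply Theorem~\ref{thm:ri} to the projection onto the top $\ell$ left singular
vectors of $M_0$. It yields $p=\lfloor\ell/4\rfloor$ rows $q_1,\dots,q_p$ of
$M_0$ that form a matrix with all $p$ singular values at least
$K\ell\alpha\sqrt{\ell/(8\kappa)}$. Use its pseudoinverse and merge repeated
columns. For each $z\in\{\pm1\}^p$ we obtain $x_z\in\R^n$ with
\[
 (Mx_z)_{q_i}=z_i\quad(i\leq p),\qquad
 \norm{x_z}_1\leq\frac{2\kappa}{K\ell\alpha}\leq\frac1{100\alpha}.
\]
Let $y_z^+$ and $y_z^-$ be the positive and negative parts of $10nx_z$, rounded
down. Then
\[
 |(M(y_z^+-y_z^-))_{q_i}-10nz_i|\leq n,\qquad
 \norm{y_z^+}_1+\norm{y_z^-}_1\leq\frac n{10\alpha}.
\]

\emph{Encoding.}
Let $G'=\lfloor\log_4n\rfloor$ and draw $z^0,\dots,z^{G'-1}$ independently and
uniformly. Take two $(\alpha,1/10)$-accurate copies of the algorithm. Insert
$\sum_g4^gy^+_{z^g}$ into one and $\sum_g4^gy^-_{z^g}$ into the other. A decoder
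who knows $z^{g'}$ for all $g'>g$ deletes those terms, asks both copies for row
$q_i$, and subtracts the answers. The streams have length at most $n^3$, because
$\alpha\geq1/n$.

With probability at least $4/5$, the result differs from $10n4^gz^g_i$ by at
most
\[
 n4^g\left(1+\frac{11}3+\frac2{15}\right)<10n4^g.
\]
The three terms account for rounding, the lower weights and the algorithm's
error. So the sign of the result is $z^g_i$. By the chain rule, independence of
the signs and Fano's inequality, the two states hold $\Omega(pG')$ bits. Hence
$\Wd=\Omega(p)=\Omega(\kappa/C_2)$.
\end{proof}

\begin{theorem}[Lower bound for arbitrary algorithms]\label{thm:lower}
If $\mx M\leq1$ and $1/n\leq\alpha\leq1$, then
$\Wd(M,\alpha)\geq c\,\kappa(M,\alpha)$ for an absolute $c>0$.
\end{theorem}

\begin{proof}
Take $C_2=2C_1$ and $K=1200C_2^2$. If $\kappa(M,K\alpha)>\kappa/C_2$, apply
Proposition~\ref{prop:flat}. Otherwise Proposition~\ref{prop:steep} gives
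$\kappa\leq C_1\Wd\log(2K)+\kappa/2$.
\end{proof}

\section{The upper bound and the corollaries}\label{app:upper}

\begin{proposition}[Counters and samples]\label{prop:upper}
Let $\mx M\leq1$ and $1\leq r,s\leq n^2$. There is an algorithm with
$O_\sigma(r+s\log n)$ words whose $L^2$ error on each stream and row is at most
\[
 \bigl(10\sqrt{r/s}\,\Phi_r(M)+3n^{-2}\bigr)\norm x_1.
\]
\end{proposition}

\begin{proof}
Maintain $\norm x_1=\sum_ax_a$, the counters of Lemma~\ref{lem:counters}, and
$s$ samplers from Theorem~\ref{thm:jw} with $c=12$, all independent. Answer $0$
if $x=0$. Otherwise put $\widetilde D=M-\widetilde B$, let $a_1,\dots,a_j$ be
the successful samples, and answer
\[
 (\widetilde Bx)_q+\frac{\norm x_1}{\max\{j,1\}}\sum_{i=1}^j\widetilde D_{qa_i}.
\]
Suppose first that the samples have the exact law $x/\norm x_1$. Given $j$, the
mean squared error is at most
$\norm x_1^2\max_a\E\widetilde D_{qa}^2/\max\{j,1\}$. Since $j$ is binomial with
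success probability at least $1/2$, we have $\E[1/\max\{j,1\}]\leq4/s$.
Lemma~\ref{lem:counters} gives the stated bound with $2n^{-2}$ in place of
$3n^{-2}$.

The actual samples can be coupled with exact ones, except with probability
$O(sn^{-11})=O(n^{-9})$. Every error is $O(n^2)\norm x_1$. This adds at most
$n^{-2}\norm x_1$ in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} gives the left inequality. For the right one, take
$r=s=1600\kappa$ in Proposition~\ref{prop:upper}. By \eqref{eq:scaling}, the
$L^2$ error is at most $(\alpha/4+3n^{-2})\norm x_1\leq\alpha\norm x_1/2$.
Chebyshev's inequality bounds the failure probability by $1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Taking $F=0$ in \eqref{eq:phi} gives $\kappa\leq1+\varrho$. Conversely, let
$M=B+F+D$ attain $\Phi_\kappa$. Apply the Johnson--Lindenstrauss lemma to an
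optimal factorization of $F$. It gives a matrix of rank $O(\kappa\log(Qn))$
within $\gtwo(F)/\sqrt\kappa$ of $F$ in every entry. Thus
$\rank_\eta(M)=O(\kappa\log(Qn))$ for $\eta=\alpha\sqrt\kappa$, and
$\varrho=O(\kappa\log(Qn))$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boolean}]
Let $M=B+F+D$ attain $\Phi_\kappa$, and suppose $\alpha\sqrt\kappa\leq1/3$. Then
$\mx D\leq1/3$ and $\mx{B+F}\leq4/3$. Weight $B+F$ as in \eqref{eq:trace}. Its
top $\kappa$ singular values sum to at most $\frac43\sqrt\kappa$, by the
Frobenius bound. The others sum to at most $\gtwo(F)\leq\alpha\kappa$, because
$\rank B\leq\kappa$. Hence $\widetilde\gamma_2(M)\leq2\sqrt\kappa$. In all
cases,
\[
 \kappa\geq\min\{\alpha^{-2}/9,\ \widetilde\gamma_2(M)^2/4\}.
\]

For the converse, let $\mx{M-F}\leq1/3$ and $\gtwo(F)\leq\Gamma$. Apply the
polynomial $\sum_{i>j/2}\binom ji z^i(1-z)^{j-i}$ entrywise to $z=(3F+1)/5$. By
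Hoeffding's inequality, the result is within $e^{-j/50}$ of $M$ in every entry.
By submultiplicativity, its $\gtwo$ norm is at most $(2\Gamma+2)^j$. Therefore
\[
 \kappa\leq1+2(2\Gamma+2)^j\alpha^{-1}+4e^{-j/25}\alpha^{-2}.
\]
Take $j=1+\lfloor\log(1/\alpha)/(2\log(2\Gamma+2))\rfloor$. This gives
$\kappa=O_\Gamma(\alpha^{-2+c_\Gamma})$ with
$c_\Gamma=1/(50\log(2\Gamma+2))$. Theorem~\ref{thm:main} completes both parts.
\end{proof}

\begin{remark}[The identity attains the lower bound]\label{rem:identity}
One hash table with $\lceil3/\alpha\rceil$ counters gives
$\Wd(I_n,\alpha)=O(1/\alpha)$~\cite{cm}. For $k\leq n/2$, restrict an optimal
decomposition to a principal $2k\times2k$ submatrix. Then
\[
 k\leq\norm{I_{2k}-B}_{\mathrm{tr}}\leq2k\gtwo(F)+(2k)^{3/2}\mx D
 \leq3k^2\Phi_k(I_n).
\]
So $\kappa(I_n,\alpha)\geq1/(3\alpha)$ whenever $\alpha\geq1/n$.
\end{remark}

\section{Halfspaces}\label{app:half}

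\subsection{A test kernel}

Write a point of $[m]^d$ as $p=(p',p_d)$, and let $\mu$ be the uniform measure
on the grid. For $\ell=(\xi,t)\in\R^{d-1}\times\R$ put
$z(\ell,p)=p_d-\xi\cdot p'-t$. The halfspace $\ell$ is $\{z\leq0\}$.

\begin{lemma}[Oscillating strip kernel]\label{lem:kernel}
There are a probability measure $\pi$ on halfspaces, under which $t$ is uniform
on $[-dm,2m]$ and independent of $\xi$, and a bounded kernel $K(\ell,p)$, such
that:
\begin{enumerate}
\item[(a)] $K=0$ unless $z\in(-\frac12,0)\cup(\frac32,2)$;
\item[(b)] $\int K(\ell,p)\mathbf1\{z\leq0\}\,d\pi(\ell)=1$ for every $p$;
\item[(c)] $\int|K(\ell,p)|\,d\mu(p)=O_d(1)$ for every $\ell$;
\item[(d)] $K$ has norm $O_d(m^{-(d-1)/2})$ as an operator
$L^2(\mu)\to L^2(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth function supported in $(-\frac12,0)$ with integral $1$. Add a
smooth function supported in $(\frac32,2)$ so that the sum $\phi$ has vanishing
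moments of orders $0,\dots,d$. Let $\xi$ have a fixed smooth density $\chi$
supported in $(0,1)^{d-1}$. Put $K=(d+2)m\,\phi(z)$.

For every $p$ and $\xi$, the range of $t$ covers the support of $\phi$. This
gives (a) and (b). For each $p'$, at most three values of $p_d$ contribute,
which gives (c).

Let $\psi(u)=\int\phi(z)\phi(z+u)\,dz$. For points with difference
$(\Delta',\Delta_d)$, the kernel of $K^*K$ equals
\[
 (d+2)m\int\chi(\xi)\,\psi(\Delta_d-\xi\cdot\Delta')\,d\xi.
\]
It vanishes unless $|\Delta_d|\leq d\norm{\Delta'}_\infty+3$. The vanishing
moments give $\psi=\Psi^{(d+1)}$ for a smooth, compactly supported $\Psi$. If
$\Delta'\neq0$, integrate by parts $d+1$ times in the coordinate where
$|\Delta'_i|$ is largest. The integral is then
$O_d(\norm{\Delta'}_\infty^{-d-1})$. Summing over $\Delta_d$ leaves
$O_d(\norm{\Delta'}_\infty^{-d})$, which is summable over
$\mathbb Z^{d-1}\setminus\{0\}$. The terms with $\Delta'=0$ contribute $O_d(1)$.
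Schur's test gives $\norm{K^*K}=O_d(m\cdot m^{-d})$.
\end{proof}

\subsection{The three regimes}

\begin{proof}[Proof of \eqref{eq:half-kappa}]
Put $M=H_{m,d}$ and $\Gamma=m^{(d-1)/2}$. Constants may depend on $d$.

For the upper bound, enlarge $m$ to a power of two and decompose each halfspace
into maximal dyadic cubes. It uses $O(2^{j(d-1)})$ cubes of depth $j$, since the
parent of each is crossed by the boundary. Each point lies in one cube of each
depth. Hence $\gtwo(M)\leq\sum_jO(2^{j(d-1)/2})=O(\Gamma)$. The choices $D=M$,
$F=M$ and $B=M$ give the three upper bounds.

For the lower bound, regard matrices as kernels on $\pi\times\mu$, with the
corresponding inner product and singular values. Split the grid into $r^d$
nearly equal boxes, where $r\leq m$. A hyperplane crosses $O(r^{d-1})$ of them,
so $\sum_{i>r^d}s_i(M)^2=O(1/r)$. Thus $s_i(M)=O(i^{-(d+1)/(2d)})$, and
\[
 \sum_{i\leq k}s_i(M)=O(k^{(d-1)/(2d)}).
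\]

Let $M=B+F+D$ attain $\Phi_k$, and let $\Pi$ be the orthogonal projection in
$L^2(\mu)$ onto the row space of $B$. By Lemma~\ref{lem:kernel}(d),
\[
 |\langle K\Pi,M\rangle|=O(k^{(d-1)/(2d)}/\Gamma),\qquad
 \norm{K\Pi}_{L^1}\leq\norm{K\Pi}_{L^2}=O(\sqrt k/\Gamma).
\]
The first quantity is at most $1/2$ when $k\leq c'm^d$, for a small constant
$c'$. Since $\langle K,M\rangle=1$ and $\langle K-K\Pi,B\rangle=0$, such $k$
satisfy
\[
 \frac12\leq\langle K-K\Pi,F+D\rangle
 \leq O\!\left(\frac{\gtwo(F)}\Gamma
 +\Bigl(1+\frac{\sqrt k}\Gamma\Bigr)\mx D\right)
 \leq O\!\left(\frac k\Gamma+\sqrt k\right)\Phi_k(M).
\]
So either $\kappa>c'm^d$ or $\kappa/\Gamma+\sqrt\kappa=\Omega(1/\alpha)$. This
is the claimed lower bound.
\end{proof}

\subsection{Recovering the last logarithm}

To gain a factor $\log m$, we use probes that carry $\Theta(\log m)$ hidden
signs each.

\begin{proof}[Proof of \eqref{eq:half-exact}]
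The upper bound follows from Theorem~\ref{thm:main}. For the lower bound,
restrict to a coordinate plane, so that $d=2$ and $n=m^2$. Let
$c_1,\delta\in(0,1)$ be small absolute constants, chosen at the end, and put
\[
 k=\lfloor c_1\alpha^{-2}\rfloor,\qquad s=\lfloor\sqrt m\rfloor,\qquad
 H=\lfloor\tfrac18\log_4m\rfloor.
\]
With $\alpha_0=\sqrt{c_1}$ we have $1\leq k\leq m^{1/5}$. It suffices to rule
out an $(\alpha,\delta)$-accurate algorithm with $S\log2\leq kGH/8$.

\emph{Choosing a scale.}
For each base point $p\in[s]\times\{4^H+1,\dots,4^H(s+1)\}$, consider the probe
that places one item at
\[
 p+\Bigl(0,\sum_{h=0}^{H-1}4^h\eps_h\Bigr),
\]
where the signs are independent and uniform. These points lie in $[m]^2$ and
determine the signs. Apply Lemma~\ref{lem:sat} with $\eta=H/8$, and write $O$
for the observation in \eqref{eq:leak}. For every base point, the chain rule
gives
\[
 \sum_hI(\eps_h;O\mid\eps_{h+1},\dots,\eps_{H-1})\leq H/4.
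\]

For each $h$, the vertical range of the base points splits into arithmetic
progressions of length $s$ and step $4^h$. By averaging, we can fix $h$, the
higher signs and one progression so that the information about $\eps_h$ averages
at most $1/4$ over the resulting $s^2$ base points.

Translate and rescale the vertical axis. We now have probes indexed by
$a\in[s]^2$, with hidden sign $\eps_{[a]}=\eps_h$. Probe $a$ places its item at
\[
 a+(0,\eps_{[a]}+\zeta),\qquad|\zeta|<\tfrac13,
\]
where $\zeta$ comes from the lower signs. By \eqref{eq:pinsker}, the average of
$b_a$ is at least $1/2$.

\emph{Choosing the queries.}
Take $\pi$ and $K$ from Lemma~\ref{lem:kernel} for the grid $[s]^2$, in the new
coordinates. Call a halfplane \emph{good} if it splits the support of no
background probe. There are at most $kG$ such supports, each within a vertical
segment of length $4^H$. So the probability of not being good is
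$O(kG4^H/s)=o(1)$.

Let $q$ range over the subsets of the original grid cut out by halfplanes. Put
\[
 Y_{qa}=s^{-2}\int K(\ell,a)\,
 \mathbf1\{\ell\text{ is good and cuts out }q\}\,d\pi(\ell).
\]
Parts (c) and (d) of Lemma~\ref{lem:kernel} give $\norm Y_1=O(1)$ and
$\gtwo^*(Y)=O(s^{-1/2})$.

Let $A_{qa}=1$ if $q$ contains the item of probe $a$ exactly when
$\eps_{[a]}=-1$, and let $A_{qa}=0$ otherwise. If $z(\ell,a)\in(-\frac12,0)$,
the first case holds. If $z(\ell,a)\in(\frac32,2)$, then $\ell$ never contains
the item. Parts (a)--(c) therefore give
\begin{equation}
 \sum_{q,a}Y_{qa}b_aA_{qa}\geq s^{-2}\sum_ab_a-o(1)\geq\frac13.
 \label{eq:signal}
\end{equation}

\emph{Applying the planting inequality.}
Fix $q$ and $j_1,\dots,j_k$ with $Y_{qj_i}\neq0$. The background contributes a
fixed amount to the count, because $q$ comes from a good halfplane. Planted
probe $i$ contributes $wA_{qj_i}(1-\eps^i)/2$. The total mass is at most $3kw$.
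Thus the algorithm estimates $\theta=\sum_iA_{qj_i}\eps^i$ within $6\alpha k$,
except with probability $\delta$.

Since $\norm\theta_{L^4}\leq2\sqrt k$, Lemma~\ref{lem:clip} with $\theta_0=0$
gives $L^2$ error at most $\tau=6\alpha k+6\sqrt k\,\delta^{1/4}$. Apply
Lemma~\ref{lem:plant} with $g_q=0$. Using \eqref{eq:signal} and $k\leq s$, we
get
\[
 \frac13\leq\tau\cdot O(s^{-1/2}+k^{-1/2})=O(\sqrt{c_1}+\delta^{1/4}).
\]
This is false for small enough $c_1$ and $\delta$. Hence
$S=\Omega(kGH)=\Omega(\alpha^{-2}\log^2m)$.
\end{proof}

\end{document}
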